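\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\intD}{\operatorname{int}\mathcal{D}}

\begin{document}
\begin{frontmatter}

\title{Feedback Structure and Value Function in Maximum Hands-off Control of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Optimal control, sparsity, optimal transport, nonlinear systems, bang-bang control, continuity.
\end{keyword}

\begin{abstract}
This paper treats maximum hands-off control of a population. A distribution of states of a nonlinear control-affine plant with bounded input is to be steered to a target distribution with the least mean time of actuation. Although the agents may randomize, we prove under a bracket condition that every optimal solution obeys a time-varying state feedback, whatever the two distributions are. The condition allows singular arcs and chattering, and it holds for spacecraft in the Kepler field. For plants of linear growth without abnormal singular arcs, we prove that the value function equals its $L^1$ relaxation and is continuous, relative to the reachable pairs, wherever the initial distribution has a density. If moreover the extremals have no singular arcs and do not branch, then for such an initial distribution and every reachable target the optimal solution exists, is unique and is deterministic, and the value function is strictly convex in the target.
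\end{abstract}

\end{frontmatter}

\section{Introduction}

An actuator that is switched off uses no fuel. \emph{Maximum hands-off control} \cite{NQN} therefore asks for a bounded input that performs a given task and vanishes for as long as possible; see \cite{Survey} for a recent survey. Ikeda and Nagahara \cite{IN} proved that its value function is continuous and strictly convex for a controllable single-input linear plant with nonsingular state matrix. Their motives were sensitivity to the data and implementation in feedback form.

Strict convexity of a point-to-point cost is also the main hypothesis in the theorems of Brenier \cite{Bre} and Gangbo and McCann \cite{GM} on optimal transport maps. This suggests posing the hands-off problem for a population, such as a satellite constellation, of which only the final distribution is prescribed. One wants to know whether the optimum is a feedback, whether it is unique, and whether it is stable.

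Transport maps are known for linear-quadratic costs \cite{HPR,RS} and, under regularity conditions on the cost, for nonlinear plants with strictly convex Lagrangians \cite{AL,FR}. Finitely supported targets are treated in \cite{SH}. Translation-invariant costs that are infinite outside a convex set are treated in \cite{JS,BP}. Together with \cite{IN}, these two works come close to the existence of a map for linear plants. For convex running costs a feedback can be obtained by averaging the inputs of the agents at the same state \cite{ELLO}, and for Tonelli Lagrangians every minimizing measure lies on a graph \cite{Mat}.

These methods do not reach the nonlinear hands-off problem. The average of ``on'' and ``off'' is a reduced input that costs as much as ``on''. The input bound makes the point-to-point cost infinite outside a closed set, and abnormal extremals may carry positive mass. For costs with infinite values, cyclical monotonicity need not imply optimality \cite{AP}.

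We prove three results for nonlinear plants.
\begin{enumerate}
\item Under a bracket condition, every optimal solution obeys a state feedback, for arbitrary distributions (Theorem~\ref{thm:feedback}). Neither strict convexity nor normality is assumed.
\item Under linear growth and without abnormal singular arcs, the value function is continuous on the reachable pairs wherever the initial distribution has a density (Theorem~\ref{thm:cont}).
\item If also the extremals have no singular arcs and do not branch, the optimum from such a distribution exists, is unique and deterministic, and its value is strictly convex in the target (Theorems~\ref{thm:unique} and~\ref{thm:convex}).
\end{enumerate}
All these hypotheses hold for the plants of \cite{IN}. No Kantorovich potential is used. The first result is proved by exchanging the futures of agents that meet. The other two use density points, in the manner of \cite{CDJ}, and an ergodic argument due to Beiglb\"ock \cite{Bei}.

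Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} states the problem. Sections~\ref{sec:fb}, \ref{sec:cont} and \ref{sec:conv} prove the three results. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes.

\section{Mathematical Preliminaries}
\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and $\mathcal B(x,\varepsilon)$ for an open ball. The dual of a cone $C$ is $C^*\triangleq\{\lambda:\lambda^\top y\ge0\text{ for all }y\in C\}$. The dimension of a convex cone is that of its span. Probability measures converge in the weak sense.

Fix $T>0$. Let $\mathcal U$ be the set of measurable $u:[0,T]\to\R^m$ with $|u(t)|\le1$. It is compact for the metric $\sup_t|\int_0^t(u-u')|$. We fix a jointly Borel version of $(t,u)\mapsto u(t)$. Let $\ell_0(0)\triangleq0$, $\ell_0(b)\triangleq1$ for $b\ne0$, and $\ell_1(b)\triangleq|b|$. Put
\[
 \|u\|_i\triangleq\int_0^T\ell_i(u(t))\,dt,\qquad i=0,1.
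\]
Then $\|u\|_1\le\|u\|_0\le T$. Both costs are Borel on $\mathcal U$, and $\|\cdot\|_1$ is lower semi-continuous. (In \cite{IN} the closed support is measured, which is the same for piecewise constant inputs.)

We use two standard facts. First, a Borel subset of a product of Polish spaces has a universally measurable projection and a universally measurable selection \cite[Theorems 18.1 and 21.10]{Kec}. Second, almost every point $\xi$ of a measurable set $E\subset\R^n$ is a density point. At such a point, for all $v\in\R^n$ and $\delta>0$,
\begin{equation}
 \mathcal B(\xi+\varepsilon v,\delta\varepsilon)\cap E\ne\emptyset
 \quad\text{for all small }\varepsilon>0.
 \label{eq:dens}
\end{equation}

The Lie bracket of vector fields is $[X,Z]\triangleq DZ\,X-DX\,Z$. The Poisson bracket of functions of $(x,p)$ is
\[
 \{h,Y\}\triangleq\partial_ph\cdot\partial_xY-\partial_xh\cdot\partial_pY,
\]
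so that $\{p^\top X,p^\top Z\}=p^\top[X,Z]$.

\section{Maximum Hands-off Control Problem for Distributions}
\label{sec:prob}

Consider the plant
\begin{equation}
 \dot x=f(x)+G(x)u,\qquad u\in\mathcal U,
 \label{eq:plant}
\end{equation}
where $f$ and $G$ are smooth on an open set $\mathcal X\subset\R^n$. For $m=1$ we write $G=g$. A \emph{process} $\omega=(x(0),u)$ is an initial state and an input whose solution exists on $[0,T]$. An \emph{ensemble} is a Borel probability measure $P$ on processes. It is \emph{admissible} for $(\mu,\nu)$ if $x(0)$ has law $\mu$ and $x(T)$ has law $\nu$. Let $\mathcal R$ be the convex set of pairs that have an admissible ensemble.

\begin{prob}
Given $(\mu,\nu)\in\mathcal R$, find an admissible ensemble that minimizes $\E\|u\|_0$.
\end{prob}

A minimizer is called \emph{$L^0$-optimal}, and a minimizer of $\E\|u\|_1$ is called \emph{$L^1$-optimal}. The value functions are
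\[
 V(\mu,\nu)\triangleq\inf\E\|u\|_0,\qquad V_1(\mu,\nu)\triangleq\inf\E\|u\|_1 .
\]
For a linear plant, $V(\delta_\xi,\delta_0)$ is the function studied in \cite{IN}. An ensemble $P$ \emph{obeys the feedback} $\phi$ if $\phi$ is Borel and $u(t)=\phi(t,x(t))$ for $dt\otimes P$-almost all $(t,\omega)$.

Let $\ell$ be $\ell_0$ or $\ell_1$. For a process $\omega$ and $\lambda=(p(0),\eta)\in\R^n\times\R$, define $p_\lambda$ and $\sigma_\lambda$ by
\begin{equation}
 \dot p=-\bigl(\partial_x(f+Gu)\bigr)^\top p,\qquad \sigma=G(x)^\top p .
 \label{eq:adj}
\end{equation}
Let $N_t(\omega)$ be the set of $\lambda$ with $\eta\ge0$ such that
\begin{equation}
 u(s)\in\operatorname*{arg\,max}_{|b|\le1}\bigl(\sigma_\lambda(s)^\top b-\eta\ell(b)\bigr)
 \label{eq:max}
\end{equation}
for almost all $s\le t$. This is a closed convex cone. It decreases with $t$ and depends only on $\omega$ up to time $t$. We note three properties of \eqref{eq:max}.
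\begin{itemize}
\item The maximizer is unique if $|\sigma|\ne\eta$, and its norm is then $0$ or $1$.
\item If $\sigma\ne0$, every maximizer is a nonnegative multiple of $\sigma$.
\item If \eqref{eq:max} holds almost everywhere on one side of a Lebesgue point $s$ of $(u,\ell(u))$, then it holds at $s$.
\end{itemize}

\begin{lem}
\label{lem:pmp}
Let $i\in\{0,1\}$ and $\ell=\ell_i$. In an $L^i$-optimal ensemble, almost every process minimizes $\|u\|_i$ for its own endpoints. Every such minimizer has $N_T(\omega)\ne\{0\}$.
\end{lem}
\begin{pf}
If the first claim failed, a measurable selection of cheaper processes with the same endpoints would lower the mean cost. The second claim is the maximum principle \cite{PBGM}, applied with the compact control set $\{(b,r):|b|\le1,\ \ell(b)\le r\le1\}$ and the running cost $r$.
\qed
\end{pf}

Let $h_0\triangleq p^\top f(x)$. If $m=1$, let $h_1\triangleq\sigma$. If $m\ge2$, let $h_1\triangleq|\sigma|$, defined only where $\sigma\ne0$. Put $\mathcal Y_0\triangleq\{h_1\}$ and
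\[
 \mathcal Y_{j+1}\triangleq\bigl\{\{h_i,Y\}:i\in\{0,1\},\ Y\in\mathcal Y_j\bigr\}.
\]
We say that the plant has \emph{no abnormal singular arcs} if, along every process, every nonzero solution of \eqref{eq:adj} has $\sigma(t)\ne0$ for almost all $t$. Each result below names the assumptions that it uses.

\begin{assum}
\label{as:br}
At each $(x,p)$ with $p\ne0$ where $h_1$ is defined, some $Y\in\bigcup_{j\ge1}\mathcal Y_j$ is nonzero. If $m\ge2$, there are no abnormal singular arcs.
\end{assum}

For $m=1$ this says only that the Lie brackets of $f$ and $g$ of length at least two span $\R^n$ at every point. For $\dot x=Ax+Bu$ it reads $\operatorname{rank}[AB,\dots,A^nB]=n$, which is exactly the assumption of \cite{IN}.

\begin{assum}
\label{as:reg}
$\mathcal X=\R^n$, the maps $f$ and $G$ grow at most linearly, and there are no abnormal singular arcs.
\end{assum}

\begin{assum}
\label{as:nor}
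Let $\ell=\ell_1$. If $0\ne\lambda\in N_T(\omega)$, then $|\sigma_\lambda(t)|\ne\eta$ for almost all $t$. Two processes with the same initial state and $N_T(\omega)\cap N_T(\omega')\ne\{0\}$ coincide.
\end{assum}

\section{Feedback Structure of Optimal Ensembles}
\label{sec:fb}

In this section $\ell$ is either $\ell_0$ or $\ell_1$. We attach to a process an index that measures how much freedom is left in its multipliers.

The \emph{depth} of $\lambda$ at time $t$ is $0$ if $|\sigma_\lambda(t)|\ne\eta$. Otherwise it is the least $j\ge1$ such that some $Y\in\mathcal Y_j$ is defined and nonzero at $(x(t),p_\lambda(t))$, or $\infty$ if there is none. Let $d(t,\omega)$ be the least depth of an element of $N_t(\omega)$. The \emph{index} is
\[
 \iota(t,\omega)\triangleq\bigl(\dim N_t(\omega),\,d(t,\omega)\bigr),
\]
and indices are ordered lexicographically. This is a well-ordering.

The relation $\lambda\in N_t(\omega)$ is Borel in $(t,\omega,\lambda)$, so $\iota$ is universally measurable. Under Assumption~\ref{as:br}, a nonzero element of $N_T(\omega)$ has finite depth at almost all times. By Lemma~\ref{lem:pmp}, $d$ is therefore finite almost everywhere for every optimal ensemble.

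If two processes satisfy $x(s)=x'(s)$, let $\omega*_s\omega'$ denote the process that follows $\omega$ until time $s$ and $\omega'$ afterwards. The following is the key lemma.

\begin{lem}
\label{lem:drop}
Let $s\in(0,T)$ be a Lebesgue point of $(u,\ell(u))$ for a process $\omega$ with $d(s,\omega)<\infty$. There is $u^*\in\R^m$ with the following property. Suppose that $x'(s)=x(s)$, that $s$ is a Lebesgue point of $(u',\ell(u'))$, and that $u'(s)\ne u^*$. Then
\[
 \iota(t,\omega*_s\omega')<\iota(s,\omega)
\]
for all $t>s$ close to $s$.
\end{lem}
\begin{pf}
Write $\bar\omega=\omega*_s\omega'$, $d=d(s,\omega)$ and $N=N_s(\omega)=N_s(\bar\omega)$. Let $S$ be the span of $N$. If $\dim N_t(\bar\omega)<\dim S$ for all $t>s$, the conclusion holds. So we may suppose that $N'\triangleq N_{t_0}(\bar\omega)$ has nonempty interior in $S$ for some $t_0>s$. For $\lambda\in N'$, both $u(s)$ and $u'(s)$ are maximizers in \eqref{eq:max} at time $s$.

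First let $d=0$, and take $u^*=u(s)$. The linear function
\[
 \lambda\mapsto\sigma_\lambda(s)^\top\bigl(u(s)-u'(s)\bigr)-\eta\bigl(\ell(u(s))-\ell(u'(s))\bigr)
\]
vanishes on $N'$, hence on $S$. But $u(s)$ is the only maximizer for an element of $N$ of depth $0$. This contradicts $u'(s)\ne u^*$, so in this case the dimension drops.

Next let $d\ge1$, so that $|\sigma_\lambda(s)|=\eta$ on $N$. Choose $Y\in\mathcal Y_{d-1}$ such that
\[
 \alpha(\lambda)\triangleq\{h_0,Y\},\qquad \beta(\lambda)\triangleq\{h_1,Y\},
\]
evaluated at $(x(s),p_\lambda(s))$, are not both identically zero on $N$.

If $m=1$, then $\alpha$ and $\beta$ are linear on $S$, and we put $e=1$. If $m\ge2$, then $d<\infty$ shows that $\eta>0$ somewhere on $N$. Since $N$ is convex, the equality case of the triangle inequality gives a unit vector $e$ with $\sigma_\lambda(s)=\eta e$ on $N$, and so on $S$. Every bracket is a polynomial in $p$ and $1/|\sigma|$. Hence $\alpha$ and $\beta$ are rational on $S\cap\{\eta>0\}$, a set that contains the interior of $N'$ in $S$.

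In both cases $\alpha+r\beta$ vanishes identically for at most one real $r$. Call it $r^*$, with $r^*=0$ if there is none, and take $u^*=r^*e$. This choice depends only on $(s,\omega)$.

Since $u'(s)$ is a maximizer for the elements of $N'$, we have $u'(s)=re$, and $r\ne r^*$. Pick $\lambda$ in the interior of $N'$ with $\alpha(\lambda)+r\beta(\lambda)\ne0$. Just after $s$, along $\bar\omega$ and $p_\lambda$, we have
\[
 \frac{d}{dt}Y=\{h_0,Y\}+r(t)\{h_1,Y\}.
\]
Here $r(t)=u'(t)$ if $m=1$. If $m\ge2$, then $r(t)=|u'(t)|$, because $u'(t)$ is a nonnegative multiple of $\sigma_\lambda(t)\ne0$. Thus $Y$ has the nonzero right derivative $\alpha(\lambda)+r\beta(\lambda)$ at $s$.

If $d\ge2$, then $Y=0$ at time $s$, so $Y\ne0$ just after $s$. If $d=1$, then $Y=h_1$ and $|h_1|=\eta$ at time $s$, so $|h_1|\ne\eta$ just after $s$. Either way, for $t>s$ close to $s$, the element $\lambda\in N_t(\bar\omega)$ has depth at most $d-1$.
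\qed
\end{pf}

For an ensemble $P$ and a time $s$, define $P^s$ as follows. Draw $z$ from the law of $x(s)$. Draw $\omega$ and $\omega'$ independently from $P$ conditioned on $x(s)=z$. Then $P^s$ is the law of $\omega*_s\omega'$. On $[0,s]$, and also on $[s,T]$, it has the same law as $P$. Hence $P^s$ is optimal whenever $P$ is.

\begin{thm}
\label{thm:feedback}
Let Assumption~\ref{as:br} hold, let $(\mu,\nu)\in\mathcal R$ be arbitrary, and let $i\in\{0,1\}$. Then every $L^i$-optimal ensemble obeys a feedback. Any countable family of $L^i$-optimal ensembles obeys one common feedback.
\end{thm}
\begin{pf}
Let $P$ be optimal. Call the image of $dt\otimes P$ under $(t,\omega)\mapsto(t,x(t),u(t))$ its occupation measure. Let $\kappa_{t,z}$ be the conditional law of the input given the time $t$ and the state $z$. Let $M$ be the Borel set of $(t,z)$ for which $\kappa_{t,z}$ is not a point mass. Call $(t,\omega)$ \emph{mixed} if $(t,x(t))\in M$. If the mixed pairs form a null set, the mean of $\kappa_{t,z}$ is the required feedback. Suppose that they do not.

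Let $\mathcal Q$ be the class of optimal ensembles with the same occupation measure as $P$. It is closed under $Q\mapsto Q^s$. Let $\iota^*$ be the least index that is taken on a set of mixed pairs of positive $dt\otimes Q$-measure for some $Q\in\mathcal Q$, and fix such a $Q$. The second entry of $\iota^*$ is finite.

By Fubini's theorem there is $s\in(0,T)$ such that:
\begin{enumerate}
\item the set $\mathcal A$ of $\omega$ with $(s,\omega)$ mixed and $\iota(s,\omega)=\iota^*$ has $Q(\mathcal A)>0$;
\item under $Q$, the law of $u(s)$ given $x(s)=z$ is $\kappa_{s,z}$;
\item for $Q$-almost every $\omega$, the time $s$ is a Lebesgue point of $u$, of $\ell(u)$ and of $t\mapsto1_M(t,x(t))$.
\end{enumerate}

Draw $\omega$ and $\omega'$ as in the definition of $Q^s$. Given $\omega\in\mathcal A$, the law of $u'(s)$ is not a point mass. So with positive probability $u'(s)$ differs from the value $u^*$ of Lemma~\ref{lem:drop}. The index of $\omega*_s\omega'$ is then less than $\iota^*$ on an interval $(s,s+\delta)$. By property (3) for $\omega'$, the mixed times in this interval have positive measure.

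There are only countably many indices. Hence some index less than $\iota^*$ is taken on a set of mixed pairs of positive $dt\otimes Q^s$-measure. This contradicts the choice of $\iota^*$.

For a countable family, apply the result to a mixture with positive weights, which is again optimal.
\qed
\end{pf}

The theorem does not say that the closed loop has unique solutions. It cannot have them if, for example, $\mu$ is a point mass and $\nu$ is not. The theorem does show that the on-off structure passes to the Liouville equation.

\begin{cor}
Let Assumption~\ref{as:br} hold, with no abnormal singular arcs. Let $\rho_t$ be the law of $x(t)$ in an $L^0$-optimal ensemble. Then there is a feedback with $|\phi|\in\{0,1\}$ such that
\[
 \partial_t\rho+\operatorname{div}\bigl((f+G\phi)\rho\bigr)=0
\]
weakly, and $\int_0^T\rho_t(\{\phi(t,\cdot)\ne0\})\,dt=V(\mu,\nu)$.
\end{cor}
\begin{pf}
For $\ell_0$, every maximizer in \eqref{eq:max} has norm $0$ or $1$ unless $\sigma=0$ and $\eta=0$. Apply Lemma~\ref{lem:pmp} and Theorem~\ref{thm:feedback}.
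\qed
\end{pf}

For one input, the bracket condition is close to necessary.

\begin{prop}
Let $m=1$. Suppose that on a nonempty open set the brackets of length at least two do not span $\R^n$, but do so together with $g$. Then for small $T$ some ensemble is both $L^0$- and $L^1$-optimal and obeys no feedback.
\end{prop}
\begin{pf}
These brackets span an involutive hyperplane field that is invariant under $f$ and $g$. By Frobenius' theorem it is locally $\ker dh$ for some coordinate $h$. By invariance, the derivatives $fh$ and $gh\ne0$ are functions of $h$. Change this coordinate so that $gh=1$. Then $0=[f,g]h=-g(fh)$, so $fh$ is a constant $a$, and $\dot h=a+u$.

Let $\mu$ be uniform on a small ball, and let $T$ be so small that no trajectory leaves the chart. Give each agent $u\equiv0$ or $u\equiv1$ by a fair coin, and let $\nu$ be the final law. Every ensemble admissible for $(\mu,\nu)$ has $\E\int_0^Tu\,dt=T/2$. Hence ours is optimal for both costs. For small $t$, its two halves have overlapping densities and different inputs.
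\qed
\end{pf}

\section{Continuity of Value Function}
\label{sec:cont}

In this section and the next, Assumption~\ref{as:reg} is in force and multipliers refer to $\ell_1$. Solutions of \eqref{eq:plant} exist in both time directions and depend continuously on the state and on $u\in\mathcal U$.

Let $\mathcal D$ be the set of pairs $(\xi,\zeta)$ joined by a process, and let $c(\xi,\zeta)\le T$ be the least $\|u\|_1$ among such processes. By compactness of $\mathcal U$, the set $\mathcal D$ is closed, the minimum is attained, and $c$ is lower semi-continuous. For a minimizing process $\omega$, let $\mathcal K(\omega)$ be the set of $(v,a)\in\R^n\times\R$ such that
\[
 p(0)^\top v+\eta a>0\quad\text{for all nonzero }(p(0),\eta)\in N_T(\omega).
\]

\begin{lem}
\label{lem:needle}
Let Assumption~\ref{as:reg} hold, and let $\omega$ be a minimizing process from $\xi$ to $\zeta$. Then $\mathcal K(\omega)$ is a nonempty open convex cone with dual $N_T(\omega)$. For each $(v,a)\in\mathcal K(\omega)$ there is $\delta>0$ with the following property. If $0<\varepsilon<\delta$ and $\xi'\in\mathcal B(\xi+\varepsilon v,\delta\varepsilon)$, then $(\xi',\zeta)\in\intD$, and some input $u'$ steers $\xi'$ to $\zeta$ with
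\begin{equation}
 c(\xi',\zeta)\le\|u'\|_0\le c(\xi,\zeta)+\varepsilon a .
 \label{eq:needle}
\end{equation}
\end{lem}
\begin{pf}
The proof is given in Appendix~\ref{sec:app}.
\qed
\end{pf}

By a \emph{coupling} we mean a probability measure on $\mathcal D$ with marginals $\mu$ and $\nu$.

\begin{lem}
\label{lem:c}
Under Assumption~\ref{as:reg}, $c$ is continuous on $\mathcal D$ and $\{c<T\}\subset\intD$. For $(\mu,\nu)\in\mathcal R$, an $L^1$-optimal ensemble exists, and
\begin{equation}
 V(\mu,\nu)=V_1(\mu,\nu)=\min_\pi\int c\,d\pi ,
 \label{eq:kant}
\end{equation}
where $\pi$ ranges over couplings.
\end{lem}
\begin{pf}
Let $\omega$ be minimizing from $\xi$ to $\zeta$. A nonzero multiplier with $\eta=0$ forces $|u|=1$ almost everywhere. So if $c(\xi,\zeta)<T$, then $(0,1)\in\mathcal K(\omega)$. Lemma~\ref{lem:needle} gives $(\xi,\zeta)\in\intD$ and $\inf\|u\|_0=c(\xi,\zeta)$. The appendix proves \eqref{eq:needle}, with the same right-hand side, for all final states near $\zeta$. Hence $c$ is upper semi-continuous at $(\xi,\zeta)$. If $c(\xi,\zeta)=T$, then $\inf\|u\|_0=T$, and upper semi-continuity on $\mathcal D$ follows from $c\le T$.

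The couplings form a nonempty compact set, so the minimum in \eqref{eq:kant} exists. It is at most $V_1\le V$, as one sees by passing to the law of the endpoints. Over an optimal coupling, select measurably either minimizing processes or processes with $\|u\|_0\le c+\varepsilon$. This gives an $L^1$-optimal ensemble and the reverse inequalities.
\qed
\end{pf}

Call a closed set $\Gamma\subset\mathcal D$ \emph{monotone} if
\begin{equation}
 \sum_{i=1}^kc(\xi_i,\zeta_i)\le\sum_{i=1}^kc(\xi_i,\zeta_{\tau(i)})
 \label{eq:mon}
\end{equation}
for all $(\xi_i,\zeta_i)\in\Gamma$ and all permutations $\tau$ such that every $(\xi_i,\zeta_{\tau(i)})$ lies in $\intD$. This is weaker than cyclical monotonicity, and it is preserved in limits.

\begin{lem}
\label{lem:mon}
Let Assumption~\ref{as:reg} hold. The support of an optimal coupling is monotone. Conversely, if $\mu$ has a density, every coupling with monotone support is optimal.
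\end{lem}
\begin{pf}
The first claim follows as in \cite{GM}. Suppose that \eqref{eq:mon} fails on the support of $\pi$. Let $\pi_i$ be the normalized restriction of $\pi$ to a small neighborhood of $(\xi_i,\zeta_i)$, with marginals $\mu_i$ and $\nu_i$. By continuity of $c$, the measure $\pi+\varepsilon\sum_i(\mu_i\otimes\nu_{\tau(i)}-\pi_i)$ is a cheaper coupling for small $\varepsilon>0$.

For the converse, let $\pi$ have monotone support $\Gamma$, and suppose that a coupling $\pi'$ is cheaper. Call $(\xi,\zeta)\in\Gamma$ \emph{good} if, for every open $W\ni\zeta$, the point $\xi$ is a density point of the first projection of $\Gamma\cap(\R^n\times W)$. These projections are $\sigma$-compact, and it suffices to test a countable base of sets $W$. Since $\mu$ has a density, $\pi$-almost every pair is good.

Draw $(\xi_0,\zeta_0)$ from $\pi$. Recursively, draw $\zeta_{i+1}$ from $\pi'$ conditioned on $\xi_i$, and $\xi_{i+1}$ from $\pi$ conditioned on $\zeta_{i+1}$. This Markov chain is stationary. The bounded variables
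\[
 Z_i\triangleq c(\xi_i,\zeta_{i+1})-c(\xi_i,\zeta_i)
\]
have negative mean. By Birkhoff's ergodic theorem and Poincar\'e's recurrence theorem, there is a sample path on which:
\begin{itemize}
\item every $(\xi_i,\zeta_i)$ is good and every $(\xi_i,\zeta_{i+1})$ is in $\mathcal D$;
\item the partial sums of the $Z_i$ tend to $-\infty$;
\item every $\xi_i$ is a cluster point of the sequence $(\xi_j)$.
\end{itemize}

Some $Z_i$ is negative, and after a shift we may take $i=0$. Then $c(\xi_0,\zeta_1)<T$, so $(\xi_0,\zeta_1)\in\intD$. Choose $k\ge2$ with $(\xi_k,\zeta_1)\in\intD$ and $Z_1+\dots+Z_k<-T$. Then \eqref{eq:mon} fails strictly for the cycle $1\to2\to\dots\to k\to1$. It remains to move the links $(\xi_i,\zeta_{i+1})$, $i<k$, into $\intD$.

Treat $i=1,\dots,k-1$ in this order. Apply Lemma~\ref{lem:needle} to a minimizing process from $\xi_i$ to $\zeta_{i+1}$. By \eqref{eq:dens} and goodness, there is $(\xi_i',\zeta_i')\in\Gamma$, arbitrarily close to $(\xi_i,\zeta_i)$, with $(\xi_i',\zeta_{i+1})\in\intD$. Replace the $i$th pair by it. The only other link that changes is the one ending at $\zeta_i$, which is already interior. If the change is small, that link stays interior and \eqref{eq:mon} still fails strictly. At the end all links are interior, which contradicts monotonicity.
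\qed
\end{pf}

\begin{thm}
\label{thm:cont}
Let Assumption~\ref{as:reg} hold. Suppose that $(\mu_k,\nu_k)\in\mathcal R$ converges to $(\mu,\nu)$ and that $\mu$ has a density. Then $(\mu,\nu)\in\mathcal R$ and $V(\mu_k,\nu_k)\to V(\mu,\nu)$.
\end{thm}
\begin{pf}
Optimal couplings $\pi_k$ form a tight sequence. Let a subsequence converge to $\pi$, which is a coupling because $\mathcal D$ is closed. Each point of the support of $\pi$ is a limit of points of the supports of the $\pi_k$. Since $\intD$ is open and $c$ is continuous, the support of $\pi$ is monotone. By Lemma~\ref{lem:mon}, $\pi$ is optimal. Along the subsequence $\int c\,d\pi_k\to\int c\,d\pi$, and \eqref{eq:kant} completes the proof.
\qed
\end{pf}

The measures $\mu_k$ and $\nu_k$ may be empirical measures of finite populations, and no margin of feasibility is required.

\section{Convexity of Value Function}
\label{sec:conv}

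Mixing ensembles shows that $V$ is convex on $\mathcal R$. Strict convexity will follow from a maximum principle for monotone sets: at almost every initial state, one multiplier serves all destinations.

\begin{lem}
\label{lem:common}
Let Assumption~\ref{as:reg} hold, and let $\Gamma$ be monotone. For Lebesgue-almost every $\xi$ there is $\lambda\ne0$ that belongs to $N_T(\omega)$ for every minimizing process $\omega$ with $x(0)=\xi$ and $(\xi,x(T))\in\Gamma$.
\end{lem}
\begin{pf}
Suppose that $\xi$ has no such $\lambda$. By compactness of the unit sphere, finitely many of these processes $\omega_1,\dots,\omega_k$ already satisfy $\bigcap_iN_T(\omega_i)=\{0\}$. The convex cone $\sum_i\mathcal K(\omega_i)$ then has dual $\{0\}$, so it equals $\R^{n+1}$. Since the cones are open, there are rational $(v_i,a_i)\in\mathcal K(\omega_i)$ with
\[
 \sum_iv_i=0,\qquad\sum_ia_i=-1 .
\]
Choose a rational $\delta$ that works in Lemma~\ref{lem:needle} for all $i$.

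There are countably many data $(k,v_i,a_i,\delta)$. Fix one choice, and let $E$ be the set of all $\xi$ for which it occurs. For $\xi\in E$, denote the final states of the corresponding processes by $\zeta_i(\xi)$. It suffices to prove that the closure of $E$ is null.

Otherwise the closure has a density point $\xi^*$. By \eqref{eq:dens}, for small $\varepsilon<\delta$ there are points
\[
 \xi_i\in E\cap\mathcal B\bigl(\xi^*+\varepsilon(v_1+\dots+v_{i-1}),\ \delta\varepsilon/2\bigr),
\]
$i=1,\dots,k$. Put $\xi_{k+1}=\xi_1$. Then $\xi_{i+1}\in\mathcal B(\xi_i+\varepsilon v_i,\delta\varepsilon)$ for every $i$. By Lemma~\ref{lem:needle}, all pairs $(\xi_{i+1},\zeta_i(\xi_i))$ lie in $\intD$, and
\[
 \sum_ic\bigl(\xi_{i+1},\zeta_i(\xi_i)\bigr)\le\sum_ic\bigl(\xi_i,\zeta_i(\xi_i)\bigr)-\varepsilon .
\]
This contradicts \eqref{eq:mon}.
\qed
\end{pf}

\begin{thm}
\label{thm:unique}
Let Assumptions~\ref{as:reg} and~\ref{as:nor} hold. Let $(\mu,\nu)\in\mathcal R$, where $\mu$ has a density. Then there is exactly one $L^0$-optimal ensemble $P$, and it is also the only $L^1$-optimal ensemble. For every $s\in[0,T]$, the process after time $s$ is almost surely a measurable function of $x(s)$. In particular, $x(T)$ is given by a transport map, and $P$ obeys a feedback with $|\phi|\in\{0,1\}$.
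\end{thm}
\begin{pf}
Let $P$ be $L^1$-optimal, as given by Lemma~\ref{lem:c}. The law of its endpoints is an optimal coupling, whose support $\Gamma$ is monotone. By Lemma~\ref{lem:common} and Assumption~\ref{as:nor}, almost every $\xi$ starts at most one minimizing process with endpoints in $\Gamma$. By Lemma~\ref{lem:pmp}, $\omega$ is therefore $P$-almost surely a function of $x(0)$. The same holds for the average of two $L^1$-optimal ensembles, so the two coincide.

Assumption~\ref{as:nor} gives $|u|\in\{0,1\}$ almost everywhere under $P$. Thus $\E\|u\|_0=V_1=V$, and $P$ is $L^0$-optimal. Any $L^0$-optimal ensemble has $\E\|u\|_1\le V=V_1$, so it equals $P$.

Finally, uniqueness gives $P^s=P$. Hence the past and the future are conditionally independent given $x(s)$. The future is a function of the past, so it is a function of $x(s)$. The laws $\kappa_{t,z}$ in the proof of Theorem~\ref{thm:feedback} are thus point masses almost everywhere, which gives the feedback.
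\qed
\end{pf}

\begin{thm}
\label{thm:convex}
Let Assumptions~\ref{as:reg} and~\ref{as:nor} hold, and let $\mu$ have a density. Then $V(\mu,\cdot)$ is strictly convex on $\{\nu:(\mu,\nu)\in\mathcal R\}$.
\end{thm}
\begin{pf}
Let $P_0$ and $P_1$ be optimal for the targets $\nu_0$ and $\nu_1$. Suppose that the convexity inequality is an equality for some $\theta\in(0,1)$. Then $(1-\theta)P_0+\theta P_1$ is optimal for the target $(1-\theta)\nu_0+\theta\nu_1$. By Theorem~\ref{thm:unique}, its process is a function of $x(0)$. Hence $P_0=P_1$ and $\nu_0=\nu_1$.
\qed
\end{pf}

\begin{cor}
In the setting of Theorem~\ref{thm:unique}, let $(\mu_k,\nu_k)\in\mathcal R$ converge to $(\mu,\nu)$. Then any $L^0$-optimal ensembles $P_k$ for $(\mu_k,\nu_k)$ converge to $P$.
\end{cor}
\begin{pf}
The sequence is tight because $\mathcal U$ is compact. Every limit is admissible. By lower semi-continuity and Theorem~\ref{thm:cont}, it has $\E\|u\|_1\le V(\mu,\nu)$. So it is $L^1$-optimal and equals $P$.
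\qed
\end{pf}

\section{Examples}
\label{sec:ex}

\subsection{Linear plants and the pendulum}

The following test is in the spirit of Sussmann's bang-bang theorem \cite{Sus}. Let $m=1$, $g_0=g$ and $g_{j+1}=[f,g_j]$.

\begin{prop}
Let $\mathcal X=\R^n$, and let $f$ and $g$ grow at most linearly. Suppose that for some $k\ge1$ we have $[g,g_j]=0$ for $j\le k-2$, and that
\[
 |p^\top g_k(x)|>|p^\top[g,g_{k-1}](x)|
\]
whenever $p\ne0$ is orthogonal to $g_1(x),\dots,g_{k-1}(x)$. Then Assumptions~\ref{as:br}, \ref{as:reg} and~\ref{as:nor} hold.
\end{prop}
\begin{pf}
The vectors $g_1,\dots,g_k$ span $\R^n$, which gives Assumption~\ref{as:br}. Along any process, $\sigma^{(j)}=p^\top g_j$ for $j<k$, and $\sigma^{(k)}=p^\top(g_k+u[g,g_{k-1}])$ almost everywhere.

Let $p\ne0$ and fix $t_0$. Either $\sigma^{(j)}(t_0)\ne0$ for some $1\le j<k$, or $\sigma^{(k)}$ has the sign of $p(t_0)^\top g_k(x(t_0))$ near $t_0$. So $\sigma-\sigma(t_0)$ has a constant nonzero sign on each side of $t_0$, determined by $(x(t_0),p(t_0))$. Hence $\sigma$ takes each value finitely often. Moreover, $(x(t_0),p(t_0),\eta)$ determines a constant value of $u$ just after $t_0$, so extremals cannot branch. If $p=0$ and $\eta>0$, then $u=0$.
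\qed
\end{pf}

The plants of \cite{IN} pass this test with $k=n$. For $\ddot q=F(q)+u$ with state $(q,v)$, we find $g_1=(-1,0)$, $g_2=(0,F')$, $g_3=(-F',F''v)$, $[g,g_3]=(0,F'')$ and
\[
 g_4=\bigl(-2F''v,\ F'''v^2+F''F+(F')^2\bigr).
\]
So for $F$ of linear growth the test holds with $k=4$ if $F''\ne0$ and $|F|>1$ at every zero of $F'$. This covers the pendulum $F=-\gamma\sin q$ with $\gamma>1$, whose motor is too weak to hold it horizontal.

\subsection{Spacecraft}

Consider $\ddot q=\nabla W(q)+u$ with $q\in\R^m$ and $m\ge2$. In the Kepler field, fuel-optimal control has singular and chattering extremals \cite{ZB}. We show that Assumption~\ref{as:br} nevertheless holds if $W$ is real analytic and is not a polynomial of degree at most two on any segment. This includes the potential of finitely many fixed point masses.

Write $x=(q,v)$ and $p=(y,\sigma)$, so that $\dot\sigma=-y$ and $\dot y=-\nabla^2W\sigma$. For $p\ne0$ the zeros of $\sigma$ are simple, so there are no abnormal singular arcs.

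Let $D_i=\{h_i,\cdot\}$, so that $D_1=|\sigma|^{-1}\sigma\cdot\partial_v$. Let $\mathcal I$ be the ideal of smooth functions on $\{\sigma\ne0\}$ generated by $\bigcup_{j\ge1}\mathcal Y_j$. It is invariant under $D_0$ and $D_1$. Put $w_k=(\sigma\cdot\partial_q)^kW$. Since $D_0(h_1^2/2)=h_1D_0h_1\in\mathcal I$, we have
\[
 D_0^2(h_1^2/2)=|y|^2+w_2\in\mathcal I .
\]
If $Y$ does not depend on $v$, then $|\sigma|D_1D_0Y=\sigma\cdot\partial_qY$. By induction, $w_k\in\mathcal I$ for all $k\ge3$. At a common zero of all brackets, $W$ would thus be at most quadratic in the direction $\sigma$, which is excluded.

Hence Theorem~\ref{thm:feedback} applies. If $W$ is defined on $\R^m$ and $\nabla W$ grows at most linearly, as for $W=(1+|q|^2)^{-1/2}$, then Theorem~\ref{thm:cont} applies as well.

\subsection{Discontinuity without a density}

For $\ddot q=-q+u$ with $m=1$ and $T=2\pi$, an optimal input acts on two opposite arcs of equal length. This gives $\mathcal D=\{|\xi-\zeta|\le4\}$ and
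\[
 c(\xi,\zeta)=4\arcsin(|\xi-\zeta|/4).
\]
Let $z_1,z_2,z_3$ form an equilateral triangle of side $4$. Take $\mu=(\delta_{z_1}+\delta_{z_2})/2$ and $\nu=(\delta_{z_2}+\delta_{z_3})/2$. Leaving $z_2$ in place is optimal, and $V=\pi$. Now rotate $z_3$ slightly about $z_2$, away from $z_1$. The only coupling left is $z_1\to z_2$, $z_2\to z_3$, and $V=2\pi$. So the density hypothesis in Theorem~\ref{thm:cont} cannot simply be dropped, even for the plants of \cite{IN}.

\section{Conclusion}
\label{sec:end}

Under a bracket condition, every maximum hands-off steering of one distribution to another obeys a state feedback. When the initial distribution has a density, the value function is continuous under Assumption~\ref{as:reg}, and it is strictly convex in the target if Assumption~\ref{as:nor} also holds. Attainment of the $L^0$ infimum, uniqueness and the existence of a transport map have been proved only under the latter assumption. We do not know whether fuel-optimal transport maps always exist in the presence of singular arcs, for instance in the Kepler field.

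\appendix
\section{Proof of Lemma~\ref{lem:needle}}
\label{sec:app}

\subsection{The cone of needle variations}

Put $N=N_T(\omega)$, which is not $\{0\}$ by Lemma~\ref{lem:pmp}. If $\lambda$ and $-\lambda$ both lie in $N$, then $\eta=0$ and $\sigma_\lambda\equiv0$. Assumption~\ref{as:reg} then gives $\lambda=0$. So $N$ contains no line, and $\mathcal K(\omega)=\operatorname{int}N^*$ is nonempty with dual $N$.

Let $\Phi$ be the transition matrix of the linearization along $\omega$, so that $p(t)=\Phi(t)^{-\top}p(0)$. Let $C$ be the convex cone generated by $(0,1)$ and the vectors
\begin{equation}
 \bigl(-\Phi(t)^{-1}G(x(t))(b-u(t)),\ |b|-|u(t)|\bigr),
 \label{eq:gen}
\end{equation}
where $|b|\le1$ and $t\in(0,T)$ is a Lebesgue point of $u$. By \eqref{eq:max}, $C^*=N$. Hence $\mathcal K(\omega)=\operatorname{int}C$.

Fix $(v,a)\in\mathcal K(\omega)$, which is nonzero. There is an invertible matrix $L$ with columns in $C$ such that $L\R_+^{n+1}$ contains a closed ball $\mathcal B_0$ of some radius $3\delta_0$ about $(v,a)$. Write each column as a finite nonnegative combination of generators.

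For small $\theta\in\R_+^{n+1}$, define $u_\theta$ as follows. For each generator \eqref{eq:gen}, insert the value $b$ on an interval next to $t$ whose length is the coefficient of that generator in $L\theta$. Intervals with the same $t$ are placed side by side. Let $r(\theta)\ge0$ be the coefficient of $(0,1)$. Let $\xi_\theta$ be the state that $u_\theta$ steers to $\zeta$, and put
\[
 \Lambda(\theta)\triangleq\bigl(\xi_\theta-\xi,\ \|u_\theta\|_1+r(\theta)-\|u\|_1\bigr).
\]
The needle variation formula \cite[Chapter II]{PBGM}, used in reversed time, states that $\Lambda$ is continuous and $\Lambda(\theta)=L\theta+o(|\theta|)$. So there is $\delta\in(0,\delta_0]$ such that, for $0<\varepsilon<\delta$, the map
\[
 \Psi(y)\triangleq\varepsilon^{-1}\Lambda(\varepsilon L^{-1}y)
\]
is within $\delta_0$ of the identity on $\mathcal B_0$.

\subsection{Pulse-width modulation and covering}

Fix such an $\varepsilon$, and divide $[0,T]$ into $k$ equal intervals. On an interval where $u_\theta$ has mean $\bar u$, let $\tilde u_\theta$ equal $\bar u/|\bar u|$ on the initial fraction $|\bar u|$, and $0$ elsewhere. Then $\tilde u_\theta$ depends continuously on $\theta$, lies within distance $2T/k$ of $u_\theta$ in $\mathcal U$, and satisfies $\|\tilde u_\theta\|_0\le\|u_\theta\|_1$.

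In the definition of $\Psi$, replace $\xi_\theta$ by the state that $\tilde u_\theta$ steers to $\zeta'$. For large $k$ and all $\zeta'$ near $\zeta$, uniform continuity shows that the new map is within $2\delta_0$ of the identity on $\mathcal B_0$. It is continuous, so by Brouwer's theorem its image contains the ball of radius $\delta_0$ about $(v,a)$.

In particular, the image contains $((\xi'-\xi)/\varepsilon,a)$ for every $\xi'\in\mathcal B(\xi+\varepsilon v,\delta\varepsilon)$. The corresponding input $\tilde u_\theta$ steers $\xi'$ to $\zeta'$, and
\[
 \|\tilde u_\theta\|_0\le\|u_\theta\|_1\le c(\xi,\zeta)+\varepsilon a .
\]
This proves \eqref{eq:needle}, also with $\zeta'$ as the final state, and shows that $(\xi',\zeta)\in\intD$.

\end{document}
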